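# A Polynomial-Time Approximation Scheme for Planar 2-Label Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise energies with two labels on planar graphs underlie many models in computer vision and statistical physics. Minimizing them is NP-hard. With a third label, or without planarity, even a constant approximation ratio is out of reach. Li, Shekhovtsov and Huber asked whether the planar 2-label case admits one. We show that for nonnegative terms every ratio above 1 is achievable: a deterministic polynomial-time algorithm finds a labeling within a factor $1+\varepsilon$ of the optimum. The terms need not be submodular or symmetric. Equivalently, weighted Min 2CNF Deletion has a polynomial-time approximation scheme (PTAS) on planar graphs. For terms of arbitrary sign, the same guarantee holds for the energy in excess of the linear programming (LP) bound.

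**Keywords:** Energy minimization, QPBO, planar graph, PTAS, Min 2CNF Deletion, roof duality

## 1 Introduction

On a graph $G=(V,E)$ with $n$ nodes, the 2-label energy minimization problem, or quadratic pseudo-Boolean optimization (QPBO), asks for

$$\mathrm{OPT}=\min_{x\in\{0,1\}^V} f(x),\qquad f(x)=\sum_{v\in V}f_v(x_v)+\sum_{uv\in E}f_{uv}(x_u,x_v). \tag{1}$$

It models binary segmentation, Ising ground states in an external field, and the fusion of two multi-label solutions.

Li, Shekhovtsov and Huber [18] placed energy minimization problems on a scale running from PO through APX to exp-APX. They proved that general QPBO and planar 3-label minimization are exp-APX-complete, and left the planar 2-label case open. This paper settles that case for nonnegative terms. The argument has two parts.

**General case** (Section 3). Suppose an unknown labeling changes at most $k$ times along a known list of nodes. Enumerating its values on the list takes $n^{O(k)}$ guesses. We show how to use only $2^{O(k)}$ guesses per step. A correct guess raises a lower bound on the energy by at least some $\lambda$. Alternatively, the whole list can be labeled without guessing, at a loss of $O(\lambda)$. This holds on every graph.

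**Planar case** (Section 4). We construct separators along which an optimal labeling has few changes on average, and branch on them. The losses at all $O(\log n)$ levels of the recursion are charged to the same lower bound, so they do not accumulate. This gives the PTAS.

Section 5 lists consequences and shows that neither planarity nor the restriction to two labels can be dropped.

### 1.1 Related Work

Planar Ising models without unary terms are solvable exactly [12], and unary terms make them NP-hard [5]. Fulla and Živný [10] study exact solvability of planar problems in general. On arbitrary graphs, nonnegative QPBO is Min 2CNF Deletion and has an $O(\sqrt{\log n})$-approximation [1]. We know of no published polynomial-time constant ratio for planar graphs.

Baker's layering [3] gives schemes for maximizing nonnegative scores [9, 25] and for the signed Ising energy [4]. Their error scales with the total weight of the terms, which can be arbitrarily larger than the minimum of (1). Mezei, Wrochna and Živný [20] obtain minimization schemes under an additional condition on the terms, which they call diagonalisability. Portal methods [2] and Le's embedding into logarithmic treewidth [16] give planar schemes for problems with symmetric distances. In (1), a boundary between labels may be free in one orientation and prohibitively expensive in the other.

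Our proof borrows several ideas:

- Lemma 3.1 is a form of roof duality and persistency [6, 13].
- Measuring progress by an LP bound [8, 14] and improving a known solution [23] come from parameterized algorithms.
- Lemma 3.2 adapts Kleinberg–Tardos rounding [15], and Theorem 3.3 uses weight doubling as in [7].
- Lemma 4.3 combines layering [3] with path separators [19, 24]. It finds its edge lengths by projected gradient steps [27], in the spirit of [22].

The new ingredients are the branching theorem and the accounting that makes it sufficient.

## 2 Definitions and Notation

**Problem. Planar nonnegative QPBO**

- INSTANCE: A planar graph and nonnegative rational terms $f_v,f_{uv}$.
- SOLUTION: A labeling $x\in\{0,1\}^V$.
- MEASURE: $f(x)$, to be minimized.

An *$\alpha$-approximation* returns $x$ with $f(x)\le\alpha\,\mathrm{OPT}$, also when $\mathrm{OPT}=0$.

**Definition 2.1 (Partial labeling).** A *literal* is a pair $p=(v,a)\in V\times\{0,1\}$, with negation $\neg p=(v,1-a)$. A *partial labeling* is a set $A$ of literals with $A\cap\neg A=\emptyset$. We identify a labeling $x$ with $\{(v,x_v):v\in V\}$.

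**Definition 2.2 (Network).** A *network* $N$ on $G$ consists of a sign $s_e\in\{0,1\}$ for each edge and a rational weight $w(p,q)\ge0$ for each *arc* $(p,q)$. The arcs are the pairs $(p,\neg p)$ and the pairs $((u,a),(v,a\oplus s_{uv}))$ with $uv\in E$. Arcs of the second kind *lie over* $uv$. Each arc $(p,q)$ must have the same weight as its *mirror* $(\neg q,\neg p)$. The *cost* of a set of literals is

$$c_N(A)=\sum_{p\in A,\ q\notin A}w(p,q).$$

Every nonnegative energy is the cost of a network on the same graph. To see this, move the row minima and then the column minima of each $f_{uv}$ into the unary terms. Each row and column now contains a zero, so one diagonal vanishes. Choose $s_{uv}$ such that $f_{uv}(a,b)=0$ whenever $a\oplus b=s_{uv}$. For each other entry, put weight $f_{uv}(a,b)/2$ on the arc $((u,a),(v,1-b))$ and on its mirror. Put weight $f_v(a)$ on $((v,a),(v,1-a))$. Then $c_N(x)=f(x)$ for every labeling $x$.

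We work with networks from now on. When a network has fewer nodes than a labeling, the labeling is restricted to those nodes.

**Definition 2.3 (Pinning bound).** For a partial labeling $\sigma$, let

$$L_N(\sigma)=\min\{c_N(A): A\supseteq\sigma\text{ is a partial labeling}\}.$$

**Definition 2.4 (List).** A *list* $X$ is a sequence of distinct nodes, each with a reference bit $\pi_v$. A *change* of a labeling $y$ on $X$ is a consecutive pair $u,v$ with $y_u\oplus\pi_u\ne y_v\oplus\pi_v$.

## 3 Branching for the General Case

The basic operation fixes some labels and removes the nodes that roof duality then determines. It loses nothing if the labels are correct, and it loses a controlled amount otherwise.

**Lemma 3.1 (Pinning).** Given $N$ and $\sigma$, one can compute in polynomial time the value $L=L_N(\sigma)$, a partial labeling $A\supseteq\sigma$, and a network $N'$ on the subgraph induced by the nodes that $A$ leaves unlabeled, such that:

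1. $c_N(A\cup B)=L+c_{N'}(B)$ for every partial labeling $B$ of $N'$.
2. $L+c_{N'}(y)\le c_N(y)$ for every labeling $y\supseteq\sigma$.
3. $L+c_{N'}(y)\le c_N(y)+2L$ for every labeling $y$.

We call this operation *pinning* $\sigma$, and $L$ its *value*.

**Lemma 3.2 (Merging).** Let $A_1,\dots,A_M$ be partial labelings of cost at most $\lambda$. Suppose every node of a set $X$ is labeled by at least half of them. One can compute in polynomial time a partial labeling that labels all of $X$ and costs at most $32\lambda$.

**Theorem 3.3 (Branching).** Given a network $N$, a list $X$ and an integer $k\ge1$, one can compute in time $2^{O(k)}\mathrm{poly}(|N|)$ a number $\lambda\ge0$, a family $\mathcal F$ of at most $3^{8k}$ partial labelings, and a labeling $\tau$ of $X$, such that:

1. Every labeling with at most $k$ changes on $X$ contains a member of $\mathcal F$.
2. $L_N(\sigma)\ge\lambda$ for every $\sigma\in\mathcal F$.
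3. $L_N(\tau)\le32\lambda$.

*Proof Sketch.* (Full proofs for this section are in Appendix A.1.)

1. Give the nodes of $X$ weights and cut the list into $O(k)$ blocks at weight quantiles. A guess labels all but $k$ light blocks.
2. Find the cheapest guess, double the weights of the nodes it misses, and repeat $O(\log n)$ times.
3. Let $\mathcal F$ be the guesses of the round whose cheapest guess is most expensive.
4. The cheapest guesses label every node in half of the rounds. Merging them gives $\tau$.

## 4 Approximability for the Planar Case

**Theorem 4.1.** Planar nonnegative QPBO has a deterministic $(1+\varepsilon)$-approximation for every $\varepsilon\in(0,1]$. Its running time is $n^{O(\varepsilon^{-4})}$ times a polynomial in the input size.

The algorithm improves a known labeling $x$ of cost $W=c_N(x)$. Let $\omega(v)$ be the total weight of the arcs from $(v,x_v)$ to literals outside $x$. Thus $\omega(V)=W$. Put $h=1+\lfloor\log_{3/2}n\rfloor$.

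**Definition 4.2 (Decomposition).** A *decomposition* consists of a set $S\subseteq V$ and a forest of node sets called *regions*. The roots are the components of $G-S$. Each region $R$ has a nonempty list $X_R\subseteq R$, and its children are the components of $G[R\setminus X_R]$. Every node lies in at most $h$ regions.

For a labeling $y$, let $k_R(y)$ be its number of changes on $X_R$, or 1 if it has none.

**Lemma 4.3 (Separators).** Let $N$ be a network on a connected planar graph with $m\ge1$ edges. Let $x$ have cost $W>0$, and let $t\ge8$ be an integer. One can compute $4m^2+1$ decompositions in time polynomial in $|N|$ and $t$ with the following property. For every labeling $y$ of cost at most $W$, one of them satisfies

$$L_N(x|_S)\le \frac{6W}{t}\qquad\text{and}\qquad\sum_R\omega(R)\,k_R(y)\le22\,t^2hW. \tag{2}$$

**Lemma 4.4 (Improvement).** Given a planar network, a labeling of cost $W$ and an integer $t\ge8$, one can compute a labeling of cost at most

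$$2\,(\mathrm{OPT}+17W/t)$$

in time $n^{O(t^4)}\mathrm{poly}(|N|)$. With $n^{O(t^4)}$ additional calls to an $\alpha$-approximation for planar networks on at most $n$ nodes, the factor 2 can be replaced by $(1+\alpha)/2$.

*Proof Sketch of Theorem 4.1.* (Full proofs for this section are in Appendix A.2.)

1. Pin $S$ to its labels in $x$, and process the regions from the top down.
2. In each region, make correct guesses with Theorem 3.3. At each step, with probability about $1/(32t)$, pin $\tau$ instead and pass to the children. The expected loss is $O(1/t)$ times the total increase of the lower bound.
3. By (2), $O(t^4\log n)$ guessed bits suffice to label most of the nodes, as weighted by $\omega$. All such sequences of guesses can be enumerated.
4. What remains has optimum at most about $\mathrm{OPT}/2$. Solving it by an $\alpha$-approximation roughly halves that algorithm's error.
5. The first part of Lemma 4.4 gives a 3-approximation. Applying the second part $O(\log(1/\varepsilon))$ times gives the theorem.

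Adding a constant to a signed energy changes all approximation ratios. The following form of the result is invariant under such shifts.

**Corollary 4.5.** Let $f$ be a planar 2-label energy with rational terms of any sign, and let $\mathrm{LB}$ be the value of its standard LP relaxation. Within the time bound of Theorem 4.1, one can find $x$ with

$$f(x)-\mathrm{LB}\le(1+\varepsilon)(\mathrm{OPT}-\mathrm{LB}).$$

## 5 Complexity of Subclass and Neighboring Problems

### 5.1 Class PTAS (Arbitrarily Good Approximation)

**Clause deletion.** Each table entry in (1) is the weight of a clause with at most two literals. Theorem 4.1 therefore gives a PTAS for weighted Min 2CNF Deletion when the graph joining variables of a common clause is planar.

**Hard constraints.** Infinite entries are allowed if some labeling has finite energy. Replace them by a number greater than twice the sum of the finite entries. This covers finding a minimum-weight satisfying assignment of a planar 2CNF formula.

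**Ising models.** The total weight of unsatisfied couplings and fields of a planar Ising model is a nonnegative energy. It has a PTAS for couplings and fields of arbitrary sign.

**Fusion moves.** Take a nonnegative pairwise planar energy with any number of labels, and two candidate labelings. Choosing between the candidates at every node [17] is an instance of our problem. The best fusion or expansion move can thus be approximated within $1+\varepsilon$, with no metric assumption.

### 5.2 Harder Neighbors

Assume P $\ne$ NP. Planar vertex cover is an NP-hard special case with small integer weights [11], so the running time cannot also be polynomial in $1/\varepsilon$. With three labels, deciding whether $\mathrm{OPT}=0$ includes planar 3-colorability [11], so no finite ratio is possible. Without planarity the problem includes Min UnCut, which a recent preprint shows to be NP-hard to approximate within any constant [21].

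## 6 Discussion

**The sign of the terms matters.** The formal definition in [18] requires only the total energy to be positive. Corollary 4.5 gives ratio $1+\varepsilon$ for such an energy whenever $\mathrm{LB}\ge0$. If $\mathrm{LB}<0$, we claim only the bound on the excess.

**APX-hardness.** A footnote in [18] infers APX-hardness of the planar 2-label problem from planar vertex cover. That inference fails because planar vertex cover has a PTAS [3]. For nonnegative terms, Theorem 4.1 excludes APX-hardness unless P $=$ NP.

**The result concerns worst-case complexity.** The exponent is far too large for practical use, and we have not optimized it.

## 7 Conclusion

Planar 2-label energy minimization with nonnegative terms has a PTAS, whatever the interactions. Two questions remain: whether the exponent of $n$ can be made independent of $\varepsilon$, and whether the scheme extends to all graphs excluding a fixed minor.

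## A Formal Proofs

### A.1 General Case

**Proof of Lemma 3.1.** Take a maximum flow from $\sigma$ to $\neg\sigma$ with capacities $w$, written as a sum of path flows of total value $F$. Its mirror is another such flow. Let $g$ be the average of the two, and define

$$w'(p,q)=w(p,q)-g(p,q)+g(q,p).$$

These weights are nonnegative and equal on mirrored arcs, so they form a network $N''$ on $G$. For a set $C$ of literals, let $\mathrm{net}(C)$ be the net flow out of $C$. Then

$$c_{N''}(C)=c_N(C)-\mathrm{net}(C). \tag{3}$$

We always have $|\mathrm{net}(C)|\le F$. If $C$ is a partial labeling containing $\sigma$, then $\mathrm{net}(C)=F$, and so $c_N(C)\ge F$.

Let $A$ be the set of literals reachable from $\sigma$ along arcs with $w'>0$. By maximality of the flow, $A$ avoids $\neg\sigma$. If $A$ contained both $p$ and $\neg p$, the mirror of a path from $\sigma$ to $\neg p$ would lead from $p$ to $\neg\sigma$. Hence $A$ is a partial labeling. No arc with $w'>0$ leaves $A$, and by symmetry none enters $\neg A$.

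Let $N'$ be the restriction of $N''$ to the unlabeled nodes. For a partial labeling $B$ of $N'$, every arc with $w'>0$ that leaves $A\cup B$ belongs to $N'$. So (3) gives $c_N(A\cup B)=F+c_{N'}(B)$. Taking $B=\emptyset$ shows that $F=L$, which proves part 1.

For a labeling $y$ we have $c_{N'}(y)\le c_{N''}(y)=c_N(y)-\mathrm{net}(y)$. Parts 2 and 3 follow from $\mathrm{net}(y)=L$ and $\mathrm{net}(y)\ge-L$, respectively. ∎

Pinning does not increase the total weight, and it at most doubles a common denominator of the weights.

**Proof of Lemma 3.2.** Let $\varphi(p)$ be the fraction of the sets $A_i$ that contain $p$. Let $z(p,q)$ be the fraction that contain $p$ but not $q$. Then

$$\varphi(p)-\varphi(q)\le z(p,q),\qquad \sum_{(p,q)} w(p,q)z(p,q)\le\lambda.$$

Choose $\theta$ uniformly in $[1/8,1/4]$, and independently put the sets in a uniformly random order. If $\varphi(p)\ge\theta$, let $T(p)$ be the position of the first set containing $p$. Otherwise let $T(p)=\infty$. Define the partial labeling

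$$B=\{p:T(p)<T(\neg p)\}.$$

Each node of $X$ has a literal $p$ with $\varphi(p)\ge1/4$. For this literal, $T(p)$ is finite and differs from $T(\neg p)$. So $B$ labels all of $X$.

Call an arc $(p,q)$ *late* if $T(q)>T(p)$. If $p\in B$ and neither $(p,q)$ nor its mirror is late, then

$$T(q)\le T(p)<T(\neg p)\le T(\neg q),$$

so $q\in B$. Hence $c_N(B)$ is at most twice the weight of the late arcs.

An arc can be late only in one of two ways:

- $\varphi(q)<\theta\le\varphi(p)$. This has probability at most $8z(p,q)$.
- $\varphi(p)\ge1/8$, and the first set containing $p$ omits $q$. This has probability at most $z(p,q)/\varphi(p)\le8z(p,q)$.

The expected weight of the late arcs is therefore at most $16\lambda$.

To derandomize, try the $O(M)$ essentially different values of $\theta$. For each, fix the order one position at a time by conditional expectations. Given $\theta$ and a prefix of the order, the probability that an arc is late is 0, 1, or a ratio of two counts of remaining sets. So this takes polynomial time. ∎

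**Proof of Theorem 3.3.** If $X$ is empty, take $\lambda=0$, $\mathcal F=\{\emptyset\}$ and $\tau=\emptyset$. Assume now that it is not.

*Guesses for given weights.* Let $\nu$ be a positive weighting of $X$. For $j=1,\dots,4k$, mark the first node at which the prefix weight reaches $j\,\nu(X)/(4k)$. A *gap* is a maximal run of unmarked nodes. The last node is marked, so there are at most $4k$ gaps. Each has weight less than $\nu(X)/(4k)$. A *block* is a gap or a marked node.

Let $\mathcal F(\nu)$ consist of the partial labelings of $X$ that leave at most $k$ gaps unlabeled and agree on every other block with either $\pi$ or its complement. There are at most $3^{8k}$ of them, and each leaves weight at most $\nu(X)/4$ unlabeled. A labeling with at most $k$ changes has a change inside at most $k$ gaps, so it contains a member of $\mathcal F(\nu)$.

*Choosing the weights.* Put $M=1+\lceil6\log_2|X|\rceil$ and $\nu_1\equiv1$. In round $i=1,\dots,M$, find $\sigma_i\in\mathcal F(\nu_i)$ minimizing $L_N$. Obtain $\nu_{i+1}$ by doubling the weights of the nodes that $\sigma_i$ leaves unlabeled.

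Let $\lambda=\max_iL_N(\sigma_i)$, and let $\mathcal F=\mathcal F(\nu_i)$ for a round attaining the maximum. Parts 1 and 2 follow.

The total weight grows by a factor of at most $5/4$ per round. A node left unlabeled in $j$ rounds therefore satisfies

$$2^j\le|X|(5/4)^M\le2^{M/6}\,2^{M/3},$$

so $j\le M/2$. Lemma 3.1 extends each $\sigma_i$ to a partial labeling of cost at most $\lambda$. Lemma 3.2 merges these into a partial labeling $B$ of cost at most $32\lambda$ that labels all of $X$. Take $\tau=B|_X$. ∎

### A.2 Planar Case

We use the fundamental-cycle separator of Lipton and Tarjan [19] (see also [24]).

**Fact.** Given a connected planar graph, a rooted spanning tree and a node set $R$, one can find in polynomial time two tree paths starting at the root such that, after deleting their nodes, every component contains at most $2|R|/3$ nodes of $R$.

**Proof of Lemma 4.3.** Scale the weights to integers. Put $\Delta=t(2t+1)$ and $\beta=2\Delta hW$. Call an edge $uv$ a *wall* if $y_u\oplus y_v\ne s_{uv}$, and let $\ell^*\in\{0,1\}^E$ be the indicator of the walls. The algorithm does not know $\ell^*$. We build a decomposition from any lengths $\ell\in[0,1]^E$, and then say which lengths to try.

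*Step 1: the set $S$.* Take a shortest-path tree for $\ell$, with distances $d$ from its root. The *layer* of $v$ is $\lfloor d(v)\rfloor$. Layers of adjacent nodes differ by at most 1.

Split the residues modulo $\Delta$ into $t$ windows of $2t+1$ consecutive residues. Choose a window for which the set $Q$ of nodes with layers in that window has $\omega(Q)\le W/t$. Let $S$ be the set of nodes whose layer has the middle residue of the window. Two properties follow:

- On each component of $G-S$, the values of $d$ differ by less than $\Delta$.
- Every walk from $S$ to $V\setminus Q$ has length at least $t$.

Let $L=L_N(x|_S)$, so $L\le W$. As in Lemma 3.1, $L$ is the value of a maximum flow from $x|_S$ to $\neg(x|_S)$. Take an integral one that is a sum of simple path flows. Let $g(e)$ be the total flow on the arcs over $e$. A simple path uses at most two of these arcs, so $0\le g(e)\le2W$.

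Every flow path uses an arc leaving $x$. The paths that use such an arc with its tail at a node of $Q$ carry at most $\omega(Q)$ in total. Every other path projects to a walk that starts in $S$ and leaves $Q$. Hence

$$g\cdot\ell\ge t\,(L-W/t)=tL-W. \tag{4}$$

An arc over a wall has exactly one end in $y$. A path that leaves $y$ exactly $j$ times enters it at most $j+1$ times. The arcs leaving $y$ carry at most $c_N(y)$ in total. Hence

$$g\cdot\ell^*\le2c_N(y)+L\le3W. \tag{5}$$

*Step 2: the regions.* For a region $R$, apply the Fact to $G$, the shortest-path tree and $R$. Shorten each of the two paths to the part between its first and last node in $R$, or discard it if it misses $R$. Each shortened path has length less than $\Delta$.

The list $X_R$ consists of the nodes of $R$ on the first path, in order, followed by the remaining nodes of $R$ on the second path, in order. The reference bit of a node is the sum modulo 2 of the signs along its path up to that node. Children have size at most $2|R|/3$. So $X_R$ is nonempty, and each node lies in at most $h$ regions.

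Along either path, $y\oplus\pi$ changes exactly at the walls. Omitting nodes creates no extra changes, and joining the two sequences creates at most one. Thus $k_R(y)$ is at most 1 plus the number of walls on the two paths, counted with multiplicity.

Let $\mu(e)$ be the sum of $\omega(R)$ over all regions $R$ and each of their shortened paths that contains $e$. Since $\sum_R\omega(R)\le hW$,

$$0\le\mu(e)\le\beta,\qquad \mu\cdot\ell\le\beta,\qquad\sum_R\omega(R)k_R(y)\le\mu\cdot\ell^*+hW. \tag{6}$$

*Step 3: the lengths.* Put $\gamma=\mu/\beta-g/W$. Its entries lie in $[-2,1]$, so $\|\gamma\|^2\le4m$.

Start from $\ell=0$ and run $4m^2+1$ rounds. In each round, output the decomposition for $\ell$. Then replace $\ell$ by $\ell+\gamma/(4m)$ and clip its entries to $[0,1]$. This procedure does not depend on $y$. All lengths are multiples of $1/(4m\beta)$, so it takes polynomial time.

Clipping does not increase the distance to $\ell^*$. So in a round with $\gamma\cdot(\ell^*-\ell)>1$, the quantity $\|\ell^*-\ell\|^2$ drops by more than

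$$\frac2{4m}-\frac{4m}{(4m)^2}=\frac1{4m}.$$

It starts at no more than $m$. Some round therefore has $\gamma\cdot(\ell^*-\ell)\le1$. In that round, (5) and (6) give

$$\frac{\mu\cdot\ell^*}\beta+\frac{g\cdot\ell}W\le1+\frac{\mu\cdot\ell}\beta+\frac{g\cdot\ell^*}W\le5.$$

Both terms on the left are nonnegative. Now (4) gives $L\le6W/t$, and (6) gives

$$\sum_R\omega(R)k_R(y)\le(10\Delta+1)hW\le22t^2hW.\qquad∎$$

**Proof of Lemma 4.4.** Let $x$ be the given labeling. The cases $W=0$ and $n\le1$ are trivial. Otherwise, make $G$ connected by adding edges of zero weight between its components, which preserves planarity.

*The algorithm.* We define a procedure $\mathrm{Search}(R,J,b)$. Here $R$ is a region, $J$ is a network on an induced subgraph of $G[R]$, and $b\ge0$ is an integer budget. For each $k=1,\dots,b$, the procedure applies Theorem 3.3 to $J$, to $k$, and to the list $X_R$ restricted to the nodes of $J$. It returns the cheapest labeling of $J$ obtained by any of the following moves.

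- **Stop.** Use the restriction of $x$, or the output of the $\alpha$-approximation on $J$ if one is available.
- **Guess.** For some $k$, pin a member of $\mathcal F$, obtaining $A$ and $J'$. Use $A\cup\mathrm{Search}(R,J',b-k)$.
- **Force.** For some $k$, pin $\tau$, obtaining $A$ and $J'$. No node of $X_R$ remains, so $J'$ is the disjoint union of its restrictions $J'[R']$ to the children $R'$ of $R$. Use $A$ together with all the labelings $\mathrm{Search}(R',J'[R'],b-k)$.

For each decomposition from Lemma 4.3, pin $x|_S$. The remaining network splits among the root regions. Call Search on each of them with budget

$$b_0=726\,t^4h.$$

Return the cheapest labeling of $N$ found.

A call is determined by its region and by the sequence of moves leading to it. There are at most $n$ regions, because their lists are nonempty and disjoint. The values of $k$ along the sequence sum to at most $b_0$, and there are at most $3^{8k}+1$ moves for each $k$. So there are $n\,2^{O(b_0)}=n^{O(t^4)}$ calls. The weights in each call have $O(b_0)$ extra bits. This proves the time bound.

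*A random strategy.* Let $y$ be an optimal labeling, and fix a decomposition satisfying (2). By part 1 of Lemma 3.1 and induction, Search does at least as well as any particular choice of moves. We analyze the following choice.

In a region $R$, always use $k=k_R(y)$. If the budget is below $k$, stop. Otherwise toss an independent coin. With probability $\rho=1/(32t+1)$, force. With the remaining probability, guess a member of $\mathcal F$ contained in $y$. Such a member exists because deleting nodes from a list creates no extra changes.

Let $Z_0$ be the value of pinning $x|_S$. Let $Z_g$ and $Z_f$ be the total values of the guessed and forced pins, and put $Z=Z_0+Z_g+Z_f$. Let $U$ be the set of all nodes of the networks $J$ at which the strategy stops. Summing over these networks, put

$$C_x=\sum_Jc_J(x),\qquad C_y=\sum_Jc_J(y),\qquad C^*=\sum_J\mathrm{OPT}(J).$$

Then $C^*\le\min\{C_x,C_y\}$. For every outcome of the coins, the output of the algorithm costs at most $Z+C_x$. If the $\alpha$-approximation is available, it also costs at most $Z+\alpha C^*$.

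*Two inequalities for every outcome.* Apply part 2 of Lemma 3.1 to the guessed pins and part 3 to the others. Summing gives

$$Z+C_y\le\mathrm{OPT}+2(Z_0+Z_f). \tag{7}$$

Let $A^*$ be the union of all the sets $A$ produced by pinning. Repeated use of part 1 gives $c_N(A^*)=Z$ and $c_N(A^*\cup x|_U)=Z+C_x$. The arcs of $N$ leaving $A^*\cup x|_U$ are of three kinds:

- Arcs starting in $A^*$. These weigh at most $Z$.
- Arcs from $x|_U$ to $\neg A^*$. Their mirrors leave $A^*$, so these also weigh at most $Z$.
- Arcs with both ends at nodes of $U$. These leave $x$ and weigh at most $\omega(U)$.

Consequently,

$$C_x\le Z+\omega(U). \tag{8}$$

*The forced pins are cheap.* Each toss is made after its number $\lambda$ is determined. Given the past, the toss adds at most $32\rho\lambda$ to $Z_f$ in expectation. It adds at least $(1-\rho)\lambda=32t\rho\lambda$ to $Z_g$ in expectation. The number of tosses is bounded, so

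$$t\,\mathbb E Z_f\le\mathbb E Z_g.$$

By (7) and (2), $Z_g\le\mathrm{OPT}+Z_0+Z_f\le(1+6/t)W+Z_f$. Since $t\ge8$,

$$\mathbb E Z_f\le\frac{1+6/t}{t-1}\,W\le\frac{2W}t.$$

*Few nodes remain.* Give each region an infinite sequence of coins in advance, and let $n_R$ be the position of its first forcing coin. Then $\mathbb E n_R=32t+1\le33t$. A node $v$ can belong to $U$ only if

$$\sum_{R\ni v}k_R(y)\,n_R>b_0.$$

Markov's inequality and (2) give

$$\mathbb E\,\omega(U)\le\frac{33t}{b_0}\sum_R\omega(R)k_R(y)\le\frac Wt.$$

*The final bound.* Put $D=2(Z_0+Z_f)+\omega(U)$. We have shown that $\mathbb E D\le(12+4+1)W/t$. Fix an outcome with $D\le17W/t$. By (7),

$$Z+C^*+\omega(U)\le\mathrm{OPT}+D. \tag{9}$$

Inequalities (8) and (9) give

$$Z+C_x\le2Z+\omega(U)\le2(\mathrm{OPT}+D),$$

which is the first claim. They also give $2C^*\le C^*+C_x\le\mathrm{OPT}+D$. Therefore

$$Z+\alpha C^*=(Z+C^*)+(\alpha-1)C^*\le\frac{1+\alpha}2\,(\mathrm{OPT}+D).\qquad∎$$

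**Proof of Theorem 4.1.** We construct algorithms $\mathcal A_0,\mathcal A_1,\dots$ for planar networks, where $\mathcal A_i$ has ratio $1+e_i$ with $e_i=2(3/4)^i$.

For $\mathcal A_0$, scale the weights to integers and start from any labeling, of cost $W_0$. Lemma 4.4 with $t=136$ turns cost $W$ into cost at most $2\,\mathrm{OPT}+W/4$. After $O(\log(W_0+2))$ applications, the cost is below $\frac83\mathrm{OPT}+\frac13$. Costs are integers, so it is at most $3\,\mathrm{OPT}$, even when $\mathrm{OPT}=0$. This takes polynomial time.

The algorithm $\mathcal A_{i+1}$ first runs $\mathcal A_0$. It then applies Lemma 4.4 with the subroutine $\mathcal A_i$ and $t_i=\lceil408/e_i\rceil$. Since $W\le3\,\mathrm{OPT}$ and $e_i\le2$, its ratio is at most

$$\Big(1+\frac{e_i}2\Big)\Big(1+\frac{51}{t_i}\Big)\le\Big(1+\frac{e_i}2\Big)\Big(1+\frac{e_i}8\Big)\le1+\frac{3e_i}4=1+e_{i+1}.$$

Take the first $j$ with $e_j\le\varepsilon$. The $t_i$ grow geometrically, so $\sum_{i<j}t_i^4=O(\varepsilon^{-4})$. Hence $\mathcal A_j$ makes $n^{O(\varepsilon^{-4})}$ calls in total. Each is on a network with at most $n$ nodes whose weights have $O(\varepsilon^{-4}\log n)$ extra bits. The time bound follows. ∎

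**Proof of Corollary 4.5.** By LP duality, $\mathrm{LB}$ is the largest constant for which a reparametrization writes $f=\mathrm{LB}+f'$ with $f'$ having nonnegative terms on the same graph [26]. Compute $f'$ by linear programming and apply Theorem 4.1 to it. ∎
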